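\documentclass[aip,preprint,amsmath,amssymb]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\torus}{\mathbb{T}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Onset of chaos and unlimited multi-stability for adaptively coupled Theta neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two Theta neurons with fixed coupling cannot be chaotic, and they mode-lock in at most one spiking ratio. Simulations indicate that both restrictions disappear when the coupling adapts strongly enough. We determine how much adaptivity $a$ this takes when the coupling follows a cosine rule with zero baseline and small rate $\eps$. For every fixed non-zero difference of the excitabilities, the least adaptivity at which some mean excitability gives overlapping Arnol'd tongues, or positive entropy, is of exact order $\eps^2$. For $a\le10^{-8}\eps^2$ neither occurs, and in a network of any size in which all neurons can keep firing, the coupling strengths become functions of the phases. For $a\ge C\eps^2$ we reduce the pair, with one neuron near its firing threshold, to a dissipative standard map. We do so up to $a=\eps^{3/2}$ for any non-zero excitability difference, and up to $a=1/(C\eps)$ when the faster neuron has excitability one. In these ranges, suitable excitabilities give at least a constant times $\min\{(a/\eps^2)^{1/3},(a\eps)^{-1/3}\}$ coexisting stable locking ratios. On a parameter segment along which $a$ changes by at most ten percent, strange attractors occur with positive measure. The segment also contains points at which \emph{every} rational number in an interval is the spiking ratio of a stable limit cycle.
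\end{abstract}

\maketitle

\begin{quotation}
Synapses change slowly compared with the spikes that drive them, so one might expect weak, slow plasticity merely to retune a neural circuit. A neuron close to its firing threshold, however, turns a tiny change of input into a large shift of its next spike. We prove that this amplification lets very weak plasticity create behavior that two Theta neurons with fixed coupling cannot have, and we find how weak it may be. Beyond this point the locking ratios no longer form a single staircase. At suitable parameter values, all steps of an entire section of the staircase are stable at once, and the initial condition decides which one is observed.
\end{quotation}

\section{Introduction}

In an adaptive network the nodes and the coupling strengths evolve together\cite{Berner}. The best studied examples are Kuramoto oscillators whose coupling responds to phase differences\cite{Seliger,Juettner}. Neurons differ from such oscillators in being excitable, and the canonical model of type~I excitability is the Theta neuron\cite{EK}. Two Theta neurons with fixed coupling define a flow on the two-dimensional torus. Such flows have intricate bifurcation diagrams\cite{BM}, but their entropy vanishes\cite{Young} and their Arnol'd tongues cannot overlap.

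Augustsson and Martens\cite{AM} let the coupling of two Theta neurons adapt with strength $a$ and rate $\eps$, and asked which dynamics is really due to the adaptation. At $\eps=0.01$ they found numerically that the tongues widen and begin to overlap as $a$ grows, and they observed chaos at $a=1$. They also named the dimensional reduction of large adaptive networks as a main open challenge. Kuehn, Murphy and Sulzbach\cite{KM,KMS} have since eliminated the coupling variables for \emph{fast} adaptation. For slowly adapting Theta neurons we know of no such reduction, and of no proof of the observed phenomena.

In this study we ask three questions. How much adaptivity is needed before the network differs essentially from a system of phases alone? How many locking ratios can coexist beyond that point? Does chaos survive as $\eps\to0$, where formal averaging leaves only a scalar equation for the coupling?

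We work with zero baseline coupling, as in the adaptive part of Ref.~\onlinecite{AM}. The answer to the first question is $a\asymp\eps^2$. Below this scale the coupling variables can be eliminated exactly, provided that all neurons can keep firing. The bound on $a$ depends neither on the network size nor on the excitabilities (Theorem~\ref{thm:weak}), and its exponent is optimal for every network size (Corollary~\ref{cor:threshold}). Above this scale, in the two parameter regimes of Sec.~\ref{sec:regimes} and with one neuron suitably tuned near its firing threshold, we bound the number of coexisting ratios from below by a power law (Theorem~\ref{thm:count}). We also find horseshoes, strange attractors, and parameter values that lie in all tongues of a whole interval of ratios (Theorem~\ref{thm:chaos}). One of the regimes contains every fixed $a>0$ once $\eps$ is small, so chaos does survive.

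The link between the neurons and these phenomena is a reduction to the dissipative standard map of Zaslavsky\cite{Zaslavsky}. That kicks combined with shear produce strange attractors was proved for externally forced oscillators by Wang and Young\cite{WY}, and a related mechanism operates near saddle-node cycles\cite{DRV}. Here the network generates the kicks itself. Large numbers of attractors in the weakly damped standard map were found numerically by Feudel \emph{et al.}\cite{Feudel}. Our analysis of the map uses the anti-integrable method of Aubry and Abramovici\cite{AA} and the theory of homoclinic tangencies\cite{GS,Newhouse,Robinson,PT,MV}, which Duarte\cite{Duarte} brought to bear on the conservative standard map. We add to Newhouse's construction of infinitely many sinks an argument that prescribes their rotation numbers exactly.

The model is set up in Sec.~\ref{sec:model}. Sections~\ref{sec:weak} and~\ref{sec:strong} treat adaptivity below and above the threshold, and Sec.~\ref{sec:discussion} discusses the results. Three estimates are proved in the appendices.

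\section{Model}\label{sec:model}

\subsection{Adaptive network of Theta neurons}

We consider $N\ge2$ neurons with phases $\theta_k\in\torus=\R/2\pi\Z$, excitabilities $\eta_k\in\R$ and coupling strengths $\kappa_{kl}$, $k\ne l$:
\begin{subequations}\label{eq:network}
\begin{align}
\dot\theta_k&=1-\cos\theta_k+(1+\cos\theta_k)\,\iota_k,\qquad \iota_k=\eta_k+I_k,\label{eq:theta}\\
I_k&=\frac1{N-1}\sum_{l\ne k}\kappa_{kl}(1-\cos\theta_l),\\
\dot\kappa_{kl}&=\eps\bigl(a\cos(\theta_k-\theta_l+\beta)-\kappa_{kl}\bigr).\label{eq:rule}
\end{align}
\end{subequations}
This is the model of Ref.~\onlinecite{AM} with pulse shape parameter one and baseline zero. Throughout, $a>0$ and $0<\eps\le1$. The voltage $V_k=\tan(\theta_k/2)$ obeys $\dot V_k=V_k^2+\iota_k$. A \emph{spike} is a passage through $\theta_k=\pi$, where $\dot\theta_k=2$.

Every solution enters the compact, forward invariant set $\mathcal B=\{|\kappa_{kl}|\le2a\}$. The \emph{global attractor} $\Gamma$ is the intersection of the forward images of $\mathcal B$. It consists of the solutions that stay in $\mathcal B$ for all $t\in\R$.

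\subsection{Two neurons and their spiking ratio}

For $N=2$ and $\beta=0$ the difference $\kappa_{12}-\kappa_{21}$ decays exponentially. Setting it to zero gives the system studied in Ref.~\onlinecite{AM}, which we call \emph{the pair}:
\begin{subequations}\label{eq:pair}
\begin{align}
\dot\theta_1&=1-\cos\theta_1+(1+\cos\theta_1)\bigl(\eta_1+\kappa(1-\cos\theta_2)\bigr),\\
\dot\theta_2&=1-\cos\theta_2+(1+\cos\theta_2)\bigl(\eta_2+\kappa(1-\cos\theta_1)\bigr),\\
\dot\kappa&=\eps\bigl(a\cos(\theta_2-\theta_1)-\kappa\bigr).
\end{align}
\end{subequations}
We write $\eta_\sigma=(\eta_1+\eta_2)/2$ and $\eta_\delta=(\eta_2-\eta_1)/2$. Exchanging the neurons changes the sign of $\eta_\delta$. If $n_k(t)$ counts the spikes of neuron $k$ up to time $t$, the \emph{spiking ratio} of a solution is $R=\lim_{t\to\infty}n_1(t)/n_2(t)\in[0,\infty]$, when this limit exists. The \emph{Arnol'd tongue} of a rational $R$ is the set of parameters with a stable limit cycle of ratio $R$.

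\section{Analysis for weak adaptivity \texorpdfstring{($a\le10^{-8}\eps^2$)}{}}\label{sec:weak}

\begin{theorem}\label{thm:weak}
Let $a\le10^{-8}\eps^2$.
\begin{enumerate}
\item[(i)] Let $N$ and $\beta$ be arbitrary, and let $\eta_k\ge-\eps^2/64$ for all $k$. Then the global attractor of \eqref{eq:network} is the graph of a Lipschitz map $\torus^N\to\R^{N(N-1)}$. Every solution is at distance $O(e^{-\eps t/2})$ from a solution on this graph.
\item[(ii)] For all $\eta_1,\eta_2\in\R$, the pair has zero topological entropy on its global attractor, and all its periodic solutions that contain a spike have the same spiking ratio.
\end{enumerate}
\end{theorem}

If $\eta_k<-\eps^2/64$, then $\iota_k<0$ in $\mathcal B$. The phase $\theta_k$ can then not cross $0$ upwards, and neuron $k$ fires only finitely often. Part (i) therefore covers every network in which all neurons can keep firing.

The proof compares solutions in an exponentially weighted norm, as is usual for inertial manifolds\cite{Miklavcic}. The exponent $2$ comes from using an integral norm: a neuron near threshold responds most strongly during its spikes, and these are brief.

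\subsection{Comparison of two solutions}

A solution $\theta$ of \eqref{eq:theta} can be represented as
\begin{equation}\label{eq:hill}
(u,\dot u)=r\bigl(\cos\tfrac\theta2,-\sin\tfrac\theta2\bigr),\qquad r>0,\qquad \ddot u+\iota u=0 .
\end{equation}
The spikes are the zeros of $u$. The following bound is proved in Appendix~\ref{app:response}.

\begin{lemma}\label{lem:response}
Let $0<\omega\le1/8$ and $\iota=\eta+I(t)$, where $\eta\ge-\omega^2$ and $I$ is continuous with $|I|\le\omega^2$. Put $\Omega^2=\max\{\eta,\omega^2\}$. Then $r(s)^2\le\max\{\Omega^2,\Omega^{-2}\}e^{3\omega(s-t)}r(t)^2$ for $0\le t\le s$, and
\begin{equation}\label{eq:response}
\int_0^s e^{-4\omega(s-t)}\frac{u(s)^2}{r(t)^2}\,\dd t\le\frac9{\omega^2}.
\end{equation}
\end{lemma}

Let $\eps/512\le\omega\le\eps/8$. Then $360a\le\omega^2$, and in particular $|I_k|\le4a\le\omega^2$ in $\mathcal B$. Take two solutions in $\mathcal B$ on $[0,T]$. We mark the second by a tilde, denote differences by $\Delta$, and set
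\[
d_k=|e^{i\theta_k}-e^{i\tilde\theta_k}|,\qquad \|f\|=\int_0^Te^{4\omega t}|f|\,\dd t,\qquad X=\max_{k,l}\|\Delta\kappa_{kl}\|,\qquad Y=\max_k\|d_k\|.
\]
In this section $C$ denotes constants that may depend on the parameters, but not on $T$ or on the solutions.

Suppose that $\eta_k\ge-\omega^2$. The Wronskian $u\dot{\tilde u}-\dot u\tilde u$ for neuron $k$ has modulus $r\tilde r\,d_k/2$ and derivative $u\tilde u\,\Delta I_k$. Integrating backwards from $T$ gives
\[
d_k(t)\le\frac{r(T)\tilde r(T)}{r(t)\tilde r(t)}\,d_k(T)+\int_t^T\Bigl(\frac{u(s)^2}{r(t)^2}+\frac{\tilde u(s)^2}{\tilde r(t)^2}\Bigr)|\Delta I_k(s)|\,\dd s .
\]
By Lemma~\ref{lem:response} and Fubini's theorem,
\begin{equation}\label{eq:gain}
\|d_k\|\le C\bigl(1+e^{4\omega T}d_k(T)\bigr)+18\,\omega^{-2}\|\Delta I_k\|.
\end{equation}
The adaptation rule gives
\begin{equation}\label{eq:dkappa}
|\Delta\kappa_{kl}(t)|\le4ae^{-\eps t}+\eps a\int_0^te^{-\eps(t-s)}(d_k+d_l)\,\dd s .
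\end{equation}
Since $4\omega\le\eps/2$, it follows that $X\le8a/\eps+4aY$, and hence $\|\Delta I_k\|\le2X+2aY\le16a/\eps+10aY$. We have $180a\omega^{-2}\le1/2$. So if \eqref{eq:gain} holds for all $k$, then
\begin{equation}\label{eq:XY}
X+Y\le C\bigl(1+e^{4\omega T}\max_kd_k(T)\bigr).
\end{equation}
Inserting this into \eqref{eq:dkappa} yields
\begin{equation}\label{eq:lip}
|\Delta\kappa_{kl}(T)|\le C\bigl(e^{-4\omega T}+\max_jd_j(T)\bigr).
\end{equation}

\subsection{Dynamics for \texorpdfstring{$N$}{N} neurons}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(i)]
Take $\omega=\eps/8$. Any two points of $\Gamma$ are the end points of solutions in $\mathcal B$ with arbitrarily large $T$. By \eqref{eq:lip}, the coupling strengths on $\Gamma$ are Lipschitz functions of the phases.

For initial coupling zero, the map $\theta(0)\mapsto\theta(T)$ of $\torus^N$ is homotopic to the identity and hence onto. Thus the nested compact forward images of $\mathcal B$ all project onto $\torus^N$, and so does $\Gamma$.

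Finally, take any solution in $\mathcal B$ and compare it with the solution on $\Gamma$ that has the same phases at time $T$. Then \eqref{eq:XY} gives $X+Y\le C$. Along a sequence $T\to\infty$ the comparison solutions converge to a solution on $\Gamma$, whose distance $d(t)$ from the given one satisfies $\int_0^\infty e^{\eps t/2}d(t)\,\dd t<\infty$. Gronwall's inequality gives $d(t)\le C\int_{t-1}^td(s)\,\dd s$, so $d(t)=O(e^{-\eps t/2})$.
\end{proof}

\subsection{Dynamics for two neurons with arbitrary excitabilities}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(ii)]
If both $\eta_k\ge-\eps^2/64$, then by (i) distinct periodic orbits project to disjoint closed curves on $\torus^2$. Their intersection number vanishes, so their pairs of spike counts are proportional. Otherwise one of the neurons is silent on all periodic orbits. This proves the statement on ratios.

For the entropy, choose $\omega\in\{\eps/8,\eps/64,\eps/512\}$ such that $[-64\omega^2,-\omega^2)$ contains neither excitability. This is possible because the three intervals are disjoint. Suppose that $\eta_k<-64\omega^2$, and put $V_*=\sqrt{|\eta_k|+1}$. Then $\dot V_k<0$ for $|V_k|\le7\omega$ and $\dot V_k>0$ for $|V_k|\ge V_*$. Thus $[-V_*,-7\omega]$ is forward invariant, $[7\omega,V_*]$ is backward invariant, and the rest of the circle is crossed from the second interval to the first. By Poincar\'e recurrence, each ergodic invariant measure is carried by solutions for which $V_k$ remains in one fixed interval of the two for all times.

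For two such solutions, $\Delta\dot V_k=(V_k+\tilde V_k)\Delta V_k+\Delta I_k$ with $|V_k+\tilde V_k|\ge14\omega$. We integrate forwards from $0$ for the first interval and backwards from $T$ for the second. In both cases
\[
\|\Delta V_k\|\le\frac{V_*+e^{4\omega T}|\Delta V_k(T)|+\|\Delta I_k\|}{10\omega}.
\]
As $d_k\le2|\Delta V_k|\le Cd_k$, the bound \eqref{eq:gain} holds for this neuron too.

By \eqref{eq:lip}, each ergodic measure therefore lives on a compact invariant set on which $\kappa$ is a Lipschitz function of $(\theta_1,\theta_2)$. Extending this function to a Lipschitz function on $\torus^2$ embeds the dynamics on that set in a flow on $\torus^2$. Continuous flows on compact surfaces have zero topological entropy\cite{Young}, and the variational principle completes the proof.
\end{proof}

\section{Analysis for stronger adaptivity \texorpdfstring{($a\ge C\eps^2$)}{}}\label{sec:strong}

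\subsection{The spike-to-spike map}

We now let neuron~1 fire slowly, while neuron~2 has excitability close to a fixed value $\nu^2$, $\nu>0$. Define a new phase $\psi$ by $\tan(\theta_2/2)=\nu\tan(\psi/2)$. Then
\begin{equation}\label{eq:psi}
\dot\psi=2\nu+\nu^{-1}(1+\cos\psi)(\iota_2-\nu^2),\qquad
e^{i\theta_2}=Z(\psi):=\frac{e^{i\psi}+z}{1+ze^{i\psi}}=z+\sum_{j\ge1}z_je^{ij\psi},
\end{equation}
where $z=(1-\nu)/(1+\nu)$ and $z_j=(1-z^2)(-z)^{j-1}$. We put $p=1-z$. It will turn out that a spike of neuron~1 at phase $\psi=x$ changes the coupling, to leading order, by $-\eps aG(x)$, where
\begin{equation}\label{eq:G}
G(x)=2\pi z+4\pi\sum_{j\ge1}z_je^{-2\nu j}\cos jx=4\pi\operatorname{Re}Z(x+2i\nu)-2\pi z .
\end{equation}
The point $Z(x+2i\nu)$ runs with non-zero speed around a circle centered on the real axis. We may therefore write $G=G_0+G_1g$, with constants $G_0$ and $G_1>0$, where $g$ has exactly two critical points. Both are non-degenerate, with $g(0)=1$ and $g(\pi)=-1$. For $\nu=1$ we have $z=G_0=0$, $G_1=4\pi e^{-2}$ and $g=\cos$.

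To describe spiking ratios near $1:n$, we introduce
\begin{equation}\label{eq:scaling}
\delta=\frac\nu n,\qquad \sigma=\frac\eps\delta,\qquad m=\frac{\eps a}{\delta^3},\qquad \kappa_0=\frac{\delta^2-\eta_1}p,\qquad \gamma=\frac{\eps(\kappa_0-az)}{\delta^4},
\end{equation}
together with $\lambda=e^{-\pi\sigma}$, $\alpha=2\nu p\int_0^\pi e^{-\sigma s}\sin^2s\,\dd s$ and
\begin{equation}\label{eq:KD}
K=\alpha G_1m,\qquad D=\alpha G_0m+\pi\nu p\,\frac{1-\lambda}\sigma\,\gamma .
\end{equation}
For fixed $\nu$, $n$ and $\eps$, the parameters $(a,\eta_1)$ and $(K,D)$ are affine functions of each other, and $K$ is proportional to $a$.

\begin{proposition}\label{prop:map}
Given $\nu>0$ and $M\ge1$, there are $n_0,C_0,c_0>0$ with the following property. Fix $n\ge n_0$, $\sigma\le1$ and $|D|\le M$, and let $K$ range over $[1/M,M]$. Assume either
\begin{enumerate}
\item[(a)] $\eta_2=\eta_1+\nu^2$ and $\sigma\ge\delta^{1/4}$, or
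\item[(b)] $\eta_2=\nu=1$ and $|\kappa_0|\le c_0\delta^2$.
\end{enumerate}
Then an annulus in the section $\theta_1=\pi$ has analytic coordinates $(x,v)$, with $x=\psi$, such that for $|v|\le M$ the phase $\psi$ advances by $2\pi n+v$ until the next spike of neuron~1, and the return map of the pair is
\begin{equation}\label{eq:map}
F_K(x,v)=\bigl(x+v,\ \lambda v+D+Kg(x+v)+E(x,v,K)\bigr),\qquad \|E\|_{C^3}\le C_0\sqrt\delta .
\end{equation}
The function $E$ is analytic. For every periodic orbit in $|v|\le M$, the product of the two multipliers lies in $(0,1)$.
\end{proposition}

The proof occupies Appendices~\ref{app:map} and~\ref{app:area}. For $g=\cos$ and $E=0$, Eq.~\eqref{eq:map} is the dissipative standard map. The last assertion needs a separate argument in case (b), because there the damping $1-\lambda$ can be much smaller than $\sqrt\delta$. An orbit of $F_K$ along which $v$ has mean $2\pi\varrho$ has spiking ratio
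\begin{equation}\label{eq:ratio}
R=1/(n+\varrho).
\end{equation}

\subsection{Parameter regimes}\label{sec:regimes}

With $C$ a large constant, we consider two regimes:
\begin{enumerate}
\item[(R1)] $\eta_\delta>0$ is fixed arbitrarily, and $C\eps^2\le a\le\eps^{3/2}$;
\item[(R2)] $\eta_2=1$, and $C\eps^2\le a\le1/(C\eps)$.
\end{enumerate}
In both, $\eta_1$ remains free. We take $\nu=\sqrt{2\eta_\delta}$ in (R1) and $\nu=1$ in (R2). From now on all constants may depend on $\nu$.

Let $K_n$ be the value of $K$ for given $a$, $\eps$ and $n$. Any prescribed $K_*>0$ is nearly attained once $C$ is large. Indeed, $\eps$ and $\eps a$ are then small, and $K_n\asymp\eps an^3$ for $n\le\nu/\eps$. Since $a\ge C\eps^2$, there is a least $n_*\le\nu/\eps$ with $K_{n_*}\ge K_*$. As $\alpha$ decreases with $\sigma$, we have $K_n/K_{n-1}\le n^3/(n-1)^3$. Therefore
\begin{equation}\label{eq:nstar}
n_*\asymp(\eps a)^{-1/3},\qquad\text{and}\qquad n_*\to\infty,\quad K_{n_*}\to K_*\quad\text{as }C\to\infty,
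\end{equation}
uniformly in each regime. In (R1), whenever $m$ is bounded below, $m\delta^3\le\eps^{5/2}$ gives $\sigma\ge\mathrm{const}\cdot\delta^{1/5}$. Condition (a) then holds for small $\delta$.

\subsection{Overlap of mode-locking regions}

\begin{theorem}\label{thm:count}
There is $c>0$ such that the following holds for all sufficiently large $C$. For every $(a,\eps)$ in regime (R1) or (R2), there is an open interval of values $\eta_1$ for which the pair has at least
\[
c\,\min\bigl\{(a/\eps^2)^{1/3},\ (a\eps)^{-1/3}\bigr\}
\]
stable limit cycles with pairwise different spiking ratios of the form $1:n$.
\end{theorem}

In (R2) the bound is of order $\eps^{-1/3}$ for fixed $a$, and of order $\eps^{-1/2}$ for $a=\sqrt\eps$.

\begin{proof}
Take $K_*=1/\max|g'|$ in \eqref{eq:nstar}, and choose $\eta_1$ so that $D=0$ for $n=n_*$. In (R2) this means $\kappa_0=0$. Keeping $\eta_1$ fixed, consider $n=n_*-l$ with $0\le l\le n_*/2$. For large $C$ we have $K_*/8\le K_n\le3K_*/2$.

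Compared with their values at $n_*$, the quantities $\delta$, $\sigma$ and $m$ change by factors $1+O(l/n_*)$, and $\kappa_0$ changes by $O(l/n_*^3)$. By \eqref{eq:scaling} and \eqref{eq:KD},
\[
D=O(l/n_*+\eps n_*l),\qquad\text{and in (R2)}\qquad \kappa_0/\delta^2=O(l/n_*).
\]
Let $l\le c_1\min\{n_*,1/(\eps n_*)\}$, with $c_1>0$ small and independent of $C$. Then $|D|\le K/2$, and Proposition~\ref{prop:map} applies with a fixed $M$.

The equation $D+Kg(x)+E(x,0,K)=0$ has a solution with $|g(x)|\le3/4$ and $g'(x)<0$. This gives a fixed point $(x,0)$, whose ratio is $1:n$. Its characteristic polynomial $\chi$ satisfies
\[
\chi(1)=-Kg'(x)+O(\sqrt\delta)>0,\qquad \chi(-1)=2+2\lambda+Kg'(x)+O(\sqrt\delta)>0,
\]
and $0<\chi(0)<1$ by the proposition. Both multipliers therefore lie inside the unit circle. The count follows from \eqref{eq:nstar}. Finitely many hyperbolic limit cycles persist under small changes of $\eta_1$.
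\end{proof}

\subsection{Chaos and coexistence of all ratios in an interval}

Following Mora and Viana\cite{MV}, we call a compact invariant set of the return map a \emph{strange attractor} if its basin has non-empty interior and it contains a dense orbit with a positive Lyapunov exponent.

\begin{theorem}\label{thm:chaos}
Let $C$ be sufficiently large, and let $(a_*,\eps)$ lie in regime (R1) or (R2). There are an integer $n\asymp(\eps a_*)^{-1/3}$ and an affine function $\eta_1(a)$, equal to $n^{-2}$ in (R2), such that the pair with $\eta_1=\eta_1(a)$ and $a\in\mathcal I=[0.9a_*,1.1a_*]$ has the following properties.
\begin{enumerate}
\item[(i)] For every $a\in\mathcal I$ the return map has a hyperbolic set conjugate to the full shift on two symbols. Every $R\in[\frac1{n+1},\frac1n]$ is the spiking ratio of one of its orbits.
\item[(ii)] For every rational $R\in(\frac1{n+1},\frac1n)$ there is a set of $a\in\mathcal I$ of positive Lebesgue measure with a strange attractor on which all orbits have ratio $R$.
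\item[(iii)] There is an open interval $\mathcal I'\subset\mathcal I$ such that, for each $a$ in a residual subset of $\mathcal I'$, every rational $R\in(\frac1{n+1},\frac1n)$ is the spiking ratio of a stable limit cycle.
\end{enumerate}
\end{theorem}

We use two known results. Let $F_K$ be a smooth family of surface diffeomorphisms with a periodic saddle $\mathcal O$ whose multipliers satisfy $|\Lambda_s\Lambda_u|<1$. By a \emph{generic tangency} we mean a quadratic tangency of its stable and unstable manifolds that splits with non-zero speed as $K$ varies. Suppose that one occurs at $\hat K$, and that the multipliers satisfy the finitely many non-resonance conditions needed for sufficiently smooth linearization. Then every neighborhood of $\hat K$ contains the following.
\begin{enumerate}
\item[(T1)] An interval of parameters with a periodic sink\cite{GS,PT}, and a set of positive measure with a strange attractor\cite{MV}. The orbits in these attractors alternate between a fixed number of turns near $\mathcal O$ and one passage along the orbit of tangency.
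\item[(T2)] An open interval in which the parameters with a generic tangency of the continuation of $\mathcal O$ are dense\cite{Newhouse,Robinson,GTS,PT}.
\end{enumerate}
These constructions take place in an arbitrarily small neighborhood of the closure of the orbit of tangency. They therefore apply to our map, which is controlled only for $|v|\le M$.

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Let $P$ be a large integer, depending only on $\nu$. Take $K_*=4\pi P$ and $n=n_*$ in \eqref{eq:nstar}, with $a=a_*$, and define $\eta_1(a)$ by $D=0$. For large $C$, the range of $K$ over $\mathcal I$ lies in $[3.6\pi P,4.5\pi P]$ and contains $[3.7\pi P,4.4\pi P]$. Moreover, Proposition~\ref{prop:map} applies with $M=20P$ and gives $\|E\|_{C^3}\le1/P$. Implied constants below are independent of $P$.

\paragraph{Symbolic description.}
Write an orbit as $x_j=\xi_j\bmod2\pi$ and $v_j=2\pi k_j+\xi_{j+1}-\xi_j$, with $|\xi_j|\le\pi$ and $k_j\in\Z$. Then \eqref{eq:map} becomes
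\begin{equation}\label{eq:rec}
\begin{split}
Kg(\xi_j)&=2\pi(k_j-\lambda k_{j-1})+h_j,\\
h_j&=\xi_{j+1}-(1+\lambda)\xi_j+\lambda\xi_{j-1}-E(\xi_{j-1},v_{j-1},K).
\end{split}
\end{equation}
Let $J\subset(-\pi,0)$ be the interval that $g$ maps diffeomorphically onto $[-3/4,3/4]$. Prescribe symbols with $|k_j|\le2P$ and $|k_j-\lambda k_{j-1}|\le P$. The right-hand side of the first line of \eqref{eq:rec} is then less than $3K/4$ in modulus. Solving for the $\xi_j$ on the left defines a contraction of $J^{\Z}$ in the supremum norm, with constant $O(1/P)$. Each such symbol sequence thus belongs to exactly one orbit with all $\xi_j\in J$. The influence of $k_i$ on $\xi_j$ decays exponentially in $|i-j|$.

Along these orbits the variational equation reads
\[
\zeta_{j+1}=\bigl(Kg'(\xi_j)+O(1)\bigr)\zeta_j-\bigl(\lambda+O(1/P)\bigr)\zeta_{j-1},
\]
with $Kg'(\xi_j)\asymp P$ and $e^{-\pi}\le\lambda<1$. The cone $|\zeta_j|\ge|\zeta_{j-1}|$ is strictly invariant and expanded by a factor of order $P$. The same holds for the complementary cone in backward time. The sequences in $\{0,1\}^{\Z}$ therefore form a hyperbolic set conjugate to the full shift. Their means take all values $\varrho\in[0,1]$, and \eqref{eq:ratio} proves (i).

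The periodic orbits in this set satisfy $0<\Lambda_s\Lambda_u<1$, and the Jacobian of $F_K$ is bounded below. Hence
\[
1<-\log|\Lambda_s|/\log|\Lambda_u|\le1+O(1/\log P).
\]
For large $P$ this excludes all resonances up to any prescribed order, so (T1) and (T2) can be applied to these saddles. Let $\mathcal O$ be the fixed point with all symbols zero.

\paragraph{Stable and unstable leaves.}
Now prescribe $\xi_0\in[-\pi,\pi]$, and solve \eqref{eq:rec} only for $j\ge1$ or only for $j\le-1$. The condition on the symbols is needed only for those $j$. The same contraction gives functions $\xi_1=\xi^s(\xi_0,K)$ and $\xi_{-1}=\xi^u(\xi_0,K)$. The curves traced by $(x_0,v_0)$ and by $(x_{-1},v_{-1})$ are the \emph{stable leaf} of the future $k_0k_1\dots$ and the \emph{unstable leaf} of the past $\dots k_{-2}k_{-1}$. If the symbols are eventually periodic, the leaf lies in the corresponding invariant manifold of that periodic orbit.

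By implicit differentiation, all derivatives of $\xi^s$ and $\xi^u$ of orders one to three are $O(1/P)$, uniformly in the symbols. Two futures, or two pasts, that agree in the $l$ symbols nearest to $0$ give functions whose difference tends to zero uniformly as $l\to\infty$. By interpolation, it also tends to zero in the $C^2$ norm with respect to $(\xi_0,K)$.

\paragraph{A generic tangency.}
Take $k_0=2P$, $k_1=P$ and all other symbols zero. Then $|k_j-\lambda k_{j-1}|\le P$ for all $j\ne0$, and the two leaves lie in the invariant manifolds of $\mathcal O$. Over $x=\xi_0$, the vertical distance between the image of the unstable leaf and the stable leaf is
\[
\Phi(\xi_0,K)=Kg(\xi_0)-4\pi P-h_0(\xi_0,K).
\]
Here $h_0$ and its first two $\xi_0$-derivatives are $O(1)$, and $\partial_Kh_0=O(1/P)$. On a fixed small interval around $0$ we thus have $\partial_{\xi_0}^2\Phi<0$, with a maximum at $\xi_0=O(1/P)$. The maximal value is $K-4\pi P+O(1)$, and its $K$-derivative is $1+O(1/P)$. It vanishes at some $K=4\pi P+O(1)$, where $\mathcal O$ has a generic tangency inside $|v|<M$. By (T2), there is an open interval $\mathcal I'\subset\mathcal I$ in which generic tangencies of $\mathcal O$ are dense.

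\paragraph{Prescribing the ratio.}
Consider any of these tangencies, at $K=\hat K$. After a shift of the index, the symbols of its orbit vanish outside a block $\mathbf b$, and the parts of the orbit before and after the block lie on the leaves with all symbols zero.

Let $\varrho=r_1/r_2\in(0,1)$ be in lowest terms, and let $\mathbf q$ be a binary word of length $r_2$ with $r_1$ ones. Define the \emph{excess} of a word as the sum of $k-\varrho$ over its symbols $k$. It always lies in $r_2^{-1}\Z$, and it vanishes for $\mathbf q$. A zero contributes $-r_1/r_2$ and a one contributes $(r_2-r_1)/r_2$. The numerators are coprime and of opposite sign, so every element of $r_2^{-1}\Z$ is the excess of a binary word. For each $l$ we can therefore choose a binary word $\mathbf w_l$ such that $\mathbf w_l\,0^l\,\mathbf b\,0^l$ has excess zero.

Replace the zero past by $\dots\mathbf q\,\mathbf q\,\mathbf w_l\,0^l$ and the zero future by $0^l\,\mathbf q\,\mathbf q\dots$. As $l\to\infty$ the new leaves converge to the old ones in $C^2$, jointly with the parameter, whatever the words $\mathbf w_l$ are. A generic tangency persists under such perturbations. Hence the periodic saddle with word $\mathbf q$ has generic tangencies at parameters converging to $\hat K$, along orbits with symbols
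\[
\dots\mathbf q\,\mathbf q\ \mathbf w_l\,0^l\,\mathbf b\,0^l\ \mathbf q\,\mathbf q\dots
\]
The attractors provided by (T1) repeat a word $\mathbf q^i\,\mathbf w_l\,0^l\,\mathbf b\,0^l$. This word has excess zero for every $i$, so their spiking ratio is exactly $1/(n+\varrho)$. This proves (ii).

It also shows that, for each rational $\varrho\in(0,1)$, the parameters with a hyperbolic sink of ratio $1/(n+\varrho)$ are dense in $\mathcal I'$. They form an open set. Intersecting these countably many sets proves (iii).
\end{proof}

\subsection{Comparison of weak and stronger adaptivity}

Fix $\eta_\delta$ and $\eps$. Let $a_{\rm overlap}$ be the infimum of all $a>0$ for which some $\eta_\sigma$ gives two stable limit cycles of the pair with different spiking ratios. Let $a_{\rm chaos}$ be the corresponding infimum for positive topological entropy.

\begin{corollary}\label{cor:threshold}
\begin{enumerate}
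\item[(i)] For every $\eta_\delta\ne0$ there is $C$ such that $a_{\rm overlap}$ and $a_{\rm chaos}$ both lie in $[10^{-8}\eps^2,C\eps^2]$ for all sufficiently small $\eps$.
\item[(ii)] There are $A,\eps_0>0$ such that, for every $N\ge2$, $\eps\le\eps_0$, $a=A\eps^2$ and $\beta=0$, the global attractor of \eqref{eq:network} is not a graph over the phases for some choice of positive excitabilities.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:weak}(ii), and from Theorems~\ref{thm:count} and~\ref{thm:chaos}(i) in regime (R1).

For (ii), take $\eta_2=\dots=\eta_N=1$. The set on which $\theta_k=\theta_2$, $\kappa_{1k}=\kappa_{k1}=\kappa$ and $\kappa_{kl}=a$ for all $k,l\ge2$ is invariant. On it the equations are those of the pair, except that
\[
I_2=\frac{\kappa(1-\cos\theta_1)+(N-2)\,a\,(1-\cos\theta_2)}{N-1}.
\]
Choose $n_*$ and $\eta_1=n_*^{-2}$ as in the proof of Theorem~\ref{thm:count}. For fixed $A$ we have $\delta\asymp\eps$, so $I_2=O(\delta^2)$ uniformly in $N$. The derivation of \eqref{eq:map} in Appendix~\ref{app:map} uses the input to neuron~2 only through its analyticity and the bound $\dot\psi=2\nu+O(\delta^{7/4})$. Thus \eqref{eq:map} remains valid. For $A$ large and $\eps$ small, the proof of Theorem~\ref{thm:count} gives periodic orbits with ratios $1:n_*$ and $1:(n_*-1)$. Their projections to the $(\theta_1,\theta_2)$ torus must intersect. So $\Gamma$ contains two different points with the same phases.
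\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that, for zero baseline coupling, adaptation changes the nature of two coupled Theta neurons at an adaptivity of order $\eps^2$. The exponent has a simple explanation. A spike changes the coupling by an amount of order $\eps a$. A neuron with interspike interval $T=\pi/\sqrt\iota$ converts a change of input into a change of timing with a gain of order $T^3$. The coupling remembers the spike for a time $1/\eps$, so the largest useful $T$ is of that order. The feedback then has strength $\eps a\cdot\eps^{-3}=a/\eps^2$. Theorem~\ref{thm:weak} shows that no choice of excitabilities does better.

Slower adaptation therefore lowers the threshold for chaos. This relies on excitability. Two Kuramoto oscillators with the same symmetric rule reduce to a two-dimensional flow for the phase difference and the coupling, and are never chaotic. The function $G$ in \eqref{eq:G} also shows how, near threshold, a rule written in terms of phase differences acts as a rule for spike timing.

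The simulations of Ref.~\onlinecite{AM} use $\eps=0.01$ and $\eta_\delta=0.1$. For the $1:2$ tongue, Eq.~\eqref{eq:KD} then gives $K\approx3.3a$. The fixed point of the standard map doubles its period at $K|g'|=2(1+\lambda)$, which suggests $a$ of order one, as observed. This comparison is only heuristic, since $n=2$ and $a=1$ lie outside the range of our estimates.

Several questions remain. We have not optimized the constants, and do not know whether $a_{\rm chaos}/\eps^2$ converges. The residual set in Theorem~\ref{thm:chaos}(iii) may have measure zero, although any finite collection of its limit cycles persists on an open set of parameters. We give no lower bounds for the basins of attraction. Finally, a non-zero baseline, or a fixed adaptivity with $\eta_2\ne1$, leads to strong mean coupling and would require a different reduction.

\appendix

\section{Response of a single neuron}\label{app:response}

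\begin{proof}[Proof of Lemma~\ref{lem:response}]
Extend $I$ as a constant to negative times. We have $|\iota-\Omega^2|\le3\omega^2$ and $\Omega\ge\omega$. The energy $\mathcal E=\dot u^2+\Omega^2u^2$ therefore satisfies
\[
|\dot{\mathcal E}|=|2u\dot u(\Omega^2-\iota)|\le3\omega\mathcal E,
\]
which gives the bound on $r(s)$. Furthermore,
\[
2\mathcal E/r^2=1-\cos\theta+\Omega^2(1+\cos\theta)\le\dot\theta+6\omega^2 .
\]
For $t\le s$ it follows that
\[
\frac{u(s)^2}{r(t)^2}\le\frac{e^{3\omega(s-t)}\mathcal E(t)}{\Omega^2r(t)^2}\le e^{3\omega(s-t)}\,\frac{\dot\theta(t)+6\omega^2}{2\Omega^2}.
\]
Since $\iota\le2\Omega^2$, Sturm's comparison theorem shows that spikes are at least $\pi/(\sqrt2\,\Omega)$ apart. Hence $\theta(s)-\theta(s-L)\le4\pi+3\Omega L$. Integration by parts gives $\int_{-\infty}^se^{-\omega(s-t)}\dot\theta\,\dd t\le4\pi+3\Omega/\omega$. The integral in \eqref{eq:response} is thus at most $(4\pi+3\Omega/\omega+6\omega)/(2\Omega^2)\le9/\omega^2$.
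\end{proof}

\section{Derivation of the spike-to-spike map}\label{app:map}

We prove \eqref{eq:map}, with constants depending only on $\nu$ and $M$. For $\sigma\le1$ both $\alpha$ and $(1-\lambda)/\sigma$ lie between positive constants, so $m$ and $\gamma$ are bounded. In case (a), $\kappa_0=\delta^2\sigma^{-1}(zm+\delta\gamma)=O(\delta^{7/4})$. In case (b), $\kappa_0$ does not depend on $K$, and the same bound holds if we take $c_0\le1$. These bounds persist for complex $K$ near $[1/M,M]$. We allow complex initial data as well, so that bounds on derivatives will follow from Cauchy's inequalities.

\paragraph{Coordinates.}
Put
\[
H(\psi,\vartheta)=\sum_{j\ge1}\frac{z_j}{2\nu j}\sin(j\psi-\vartheta)=Q(\psi)\cos\vartheta+\tilde Q(\psi)\sin\vartheta .
\]
The functions $Q$ and $\tilde Q$ have mean zero and are holomorphic on a closed strip $|\operatorname{Im}\psi|\le\mu$, $\mu>0$. By \eqref{eq:psi},
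\[
\cos(\theta_2-\vartheta)=z\cos\vartheta+2\nu\,\partial_\psi H,\qquad 1-\cos\theta_2=p-2\nu Q'.
\]
Define $s\in[0,\pi]$, $y$, and an increasing function $\vartheta(s)\in[-\pi,\pi]$ by
\[
V_1=-\delta\cot s-\kappa_0Q(\psi),\qquad \kappa=\kappa_0+\delta^3y,\qquad \tan(\vartheta/2)=-\delta\cot s .
\]
Consecutive spikes of neuron~1 correspond to $s=0$ and $s=\pi$, and $\theta_1=\vartheta+O(\delta^{7/4})$ uniformly. From $\dd\vartheta/\dd s=2\delta/(\sin^2s+\delta^2\cos^2s)$ and the definition of $\vartheta$ we get
\begin{equation}\label{eq:vartheta}
(1-\cos\vartheta)\,\dd s=\delta\cos^2s\,\dd\vartheta,\qquad \sin^2s\,\dd\vartheta\le2\delta\,\dd s,\qquad |\sin\vartheta|\sin^2s\le\delta .
\end{equation}

We use the real variable $s$ as independent variable, so that $\psi$, $y$ and $t$ may be complex. For the moment we follow the solution only while $|\operatorname{Im}\psi|\le\mu$ and $|y|\le y_*$, with $y_*$ a large constant. As $\kappa$ and $\eta_1$ are $O(\delta^{7/4})$, we have $\dot\psi=2\nu+O(\delta^{7/4})$. Substitution into $\dot V_1=V_1^2+\eta_1+\kappa(p-2\nu Q')$ gives $\dot s=\delta(1+S)$, where
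\begin{equation}\label{eq:S}
S=\delta^{-1}\kappa_0Q\sin2s+\delta y\,(p-2\nu Q')\sin^2s+O(\delta^{3/2})=O(\delta^{3/4}).
\end{equation}
The adaptation rule becomes
\[
\dot y=-\delta(\sigma y+\gamma)-mz(1-\cos\vartheta)+2\nu m\,\partial_\psi H+O(\delta^{7/4}).
\]
We remove the fast oscillation by setting $w=y-mH(\psi,\vartheta)$. By \eqref{eq:vartheta},
\begin{equation}\label{eq:w}
\dd w=-(\sigma w+\sigma mH+\gamma)\,\dd s-m(z+\partial_\vartheta H)\,\dd\vartheta+O(\delta^{3/4})(\dd s+\dd\vartheta).
\end{equation}
Thus $w$ has bounded variation. For $w(0)$ in a fixed bounded set and $\delta$ small, Gronwall's inequality bounds $y$ independently of $y_*$. The restriction $|y|\le y_*$ is therefore never reached if $y_*$ is large.

\paragraph{Averaging between spikes.}
Let $f(s)$ be bounded with bounded variation, and let $\phi$ be periodic, holomorphic on the strip and of mean zero. Since $2\nu\,\dd t=\dd\psi+O(\delta^{3/4})\,\dd s$, integration by parts gives
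\begin{equation}\label{eq:avg}
\int f\,\phi(\psi)\,\dd t=O(1)
\end{equation}
over any $s$-interval. In particular $\int H\,\dd s=O(\delta^{3/4})$, so the term $\sigma mH$ can be absorbed in the error of the integrated form of \eqref{eq:w}.

Next, $t=s/\delta-\int S\,\dd t$. Insert $y=w+mH$ into \eqref{eq:S}. The functions $Q$, $Q'$ and $QQ'$ have mean zero, so \eqref{eq:avg} applies to the terms containing them. The terms with $\tilde Q$ are controlled by the last bound in \eqref{eq:vartheta}. Only $\delta pw\sin^2s$ contributes to leading order. With $x=\psi(0)$ and $2\nu/\delta=2n$, we obtain
\begin{equation}\label{eq:psis}
\psi(s)=x+2ns-2\nu p\int_0^sw(s')\sin^2s'\,\dd s'+O(\sqrt\delta).
\end{equation}

\paragraph{The effect of a spike.}
Let $\tau=\delta^{-1}\tan s$. Then $e^{i\vartheta}=(\tau-i)/(\tau+i)$ and $\dd\vartheta=2\,\dd\tau/(1+\tau^2)$. Define
\[
G_\pm(x)=\int_{\pm\tau>0}\bigl[z+\partial_\vartheta H(x+2\nu\tau,\vartheta)\bigr]\frac{2\,\dd\tau}{1+\tau^2}.
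\]
The residue theorem gives
\[
\int_\R e^{2i\nu j\tau}e^{-i\vartheta}\frac{2\,\dd\tau}{1+\tau^2}=\int_\R\frac{2e^{2i\nu j\tau}}{(\tau-i)^2}\,\dd\tau=-8\pi\nu j\,e^{-2\nu j},
\]
and hence $G_++G_-=G$. On the section we use the coordinates $x$ and $W=w(0)-mG_+(x)$.

For $s\le\sqrt\delta$, Eq.~\eqref{eq:psis} gives $\psi=x+2\nu\tau+O(\sqrt\delta)$. On the middle interval $[\sqrt\delta,\pi-\sqrt\delta]$ the angle $\vartheta$ changes only by $O(\sqrt\delta)$. Integrating \eqref{eq:w}, we find on this interval
\begin{equation}\label{eq:wmid}
w(s)=e^{-\sigma s}W-\gamma\,\frac{1-e^{-\sigma s}}\sigma+O(\sqrt\delta).
\end{equation}
Let the imaginary parts of $x$, $W$ and $K$ be at most a sufficiently small constant. Then \eqref{eq:psis} and \eqref{eq:wmid} give $|\operatorname{Im}\psi|\le\mu/2$ for small $\delta$. The restriction on $\operatorname{Im}\psi$ is thus never reached either. The solution exists up to $s=\pi$ and is holomorphic in $(x,W,K)$.

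\paragraph{The return map.}
Put $x'=\psi(\pi)-2\pi n$. For $s\ge\pi-\sqrt\delta$ we have $\psi=x'+2\nu\tau+O(\sqrt\delta)$, so this last interval adds $-mG_-(x')+O(\sqrt\delta)$ to $w$. The next value of $W$ is $W'=w(\pi)-mG_+(x')$. Altogether,
\begin{align*}
x'&=x+v+O(\sqrt\delta),\qquad v:=-\alpha W+\gamma\,\frac{\pi\nu p-\alpha}\sigma,\\
W'&=\lambda W-\gamma\,\frac{1-\lambda}\sigma-mG(x')+O(\sqrt\delta).
\end{align*}
The coefficient $(\pi\nu p-\alpha)/\sigma$ is bounded for $0<\sigma\le1$. In terms of $v$, the second equation reads $v'=\lambda v+D+Kg(x')+O(\sqrt\delta)$.

All errors are holomorphic on a complex neighborhood of fixed width, so they are $O(\sqrt\delta)$ in $C^3$ on any fixed bounded range of real $v$. Replacing $v$ by the exact difference $x'-x$ is therefore a near-identity change of coordinates, and it gives \eqref{eq:map}.

The Jacobian of $F_K$ is $\lambda+O(\sqrt\delta)$, which is positive. In case (a) it is less than one, since $\sigma\ge\delta^{1/4}$. This proves Proposition~\ref{prop:map}, except for the upper bound on the product of multipliers in case (b).

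\section{Contraction of area for \texorpdfstring{$\eta_2=1$}{eta2 = 1}}\label{app:area}

Assume case (b), and consider a real solution between spikes of neuron~1 at times $0$ and $T$. Write $\theta=\theta_1$, $\psi=\theta_2$ and $q=\delta+|\kappa_0|/\delta^2$. Let $\approx$ denote equality up to $O(q(\sigma+\delta^2))$. We show that the Jacobian $\mathcal J$ of the return map in the coordinates $(\psi,\kappa)$ satisfies
\begin{equation}\label{eq:jac}
\log\mathcal J\approx-\pi\sigma-\tfrac\pi2m\delta^2 .
\end{equation}
Since $m$ is bounded below by a positive constant, this gives $\mathcal J<1$ when $c_0$ and $\delta$ are small. That completes the proof of Proposition~\ref{prop:map}, because multipliers do not depend on the coordinates.

\paragraph{Liouville's formula.}
By Appendix~\ref{app:map}, $T=\pi/\delta+O(1)$ and $\kappa=\kappa_0+O(\delta^3)$. Hence $\kappa=O(q\delta^2)$, $\dot\kappa=O(\delta^3)$, and
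\[
\iota_1=\delta^2+\tilde\iota,\qquad \tilde\iota=\kappa-\kappa_0-\kappa\cos\psi=O(q\delta^2).
\]
Let $u$ be as in \eqref{eq:hill}, with $u(0)=u(T)=0$ and $\dot u(0)=1$. Variation of constants gives $\delta u=\sin\delta t+O(q)$ and $\dot u=\cos\delta t+O(q)$. All integrals below are over $[0,T]$ with respect to $t$. Integrating \eqref{eq:theta} shows that $\int(1-\cos\theta)=O(1)$. Thus $\theta$ has bounded variation, and $\int|\dot\psi-2|=O(q\delta^2)$.

The divergence of \eqref{eq:pair} is $(1-\iota_1)\sin\theta-\kappa\sin\psi\,(1-\cos\theta)-\eps$. Its first term equals $-\frac{\dd}{\dd t}\log r^2$. As $\dot\theta=2$ on the section,
\begin{equation}\label{eq:liouville}
\log\mathcal J\approx-\pi\sigma-\log\dot u(T)^2 .
\end{equation}
Moreover, $\frac{\dd}{\dd t}\dot u^2=-\iota_1\frac{\dd}{\dd t}u^2$, so integration by parts gives
\begin{equation}\label{eq:energy}
\dot u(T)^2-1=\int u^2\dot\kappa+2\int u\dot u\,\kappa\cos\psi .
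\end{equation}

\paragraph{Oscillatory integrals.}
For $j=\pm1,\pm2$ and $f\in C^1$,
\begin{equation}\label{eq:parts}
2ij\int fe^{ij\psi}=\bigl[fe^{ij\psi}\bigr]_0^T-\int\dot fe^{ij\psi}+O\bigl(q\delta^2\sup|f|\bigr).
\end{equation}
Call $f$ \emph{negligible} if $\int fe^{ij\psi}=O(q/\delta)$ for these $j$. After multiplication by $\eps a=m\delta^3$, such integrals are $\approx0$. Functions of size $O(q)$ are negligible. By \eqref{eq:parts}, so are bounded functions of bounded variation, such as $\dot u^2(1+e^{i\theta})$ and $f_0=\dot u^2-\delta^2u^2$.

Now $\frac{\dd}{\dd t}(u\dot u)=f_0-\tilde\iota u^2$ with $\tilde\iota u^2=O(q)$, and $u$ vanishes at both ends. Equation~\eqref{eq:parts} therefore shows that $u\dot u$ is negligible, and then that $u^2$ is. From \eqref{eq:hill},
\begin{equation}\label{eq:identity}
ue^{i\theta}=u-i\dot u\,(1+e^{i\theta}).
\end{equation}
Multiplying this by $\dot u$ and by $u$ shows in turn that $u\dot ue^{i\theta}$ and $u^2e^{i\theta}$ are negligible.

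\paragraph{Evaluation.}
We have $\dot\kappa=\eps a\cos(\psi-\theta)-\eps\kappa$ and $\eps\int u^2\kappa=O(q\sigma)$. The first integral in \eqref{eq:energy} is thus $\approx0$. For the second, \eqref{eq:parts} gives
\[
2\int u\dot u\,\kappa\cos\psi\approx\int\tilde\iota u^2\kappa\sin\psi-\int f_0\kappa\sin\psi-\int u\dot u\,\dot\kappa\sin\psi .
\]
The first term equals $\int(\kappa-\kappa_0)u^2\kappa\sin\psi-\frac12\int\kappa^2u^2\sin2\psi$. The former integral is $O(q\delta^2)$ by the size of its integrand. The latter is $O(q\delta^2)$ by \eqref{eq:parts}, because $\kappa^2u^2$ has supremum and variation of that order.

For the second term we use \eqref{eq:parts} again, and then $\int f_0=\int\tilde\iota u^2=O(q/\delta)$:
\[
\int f_0\kappa\sin\psi\approx\frac12\int f_0\dot\kappa\cos\psi\approx\frac{\eps a}4\int f_0\bigl[\cos\theta+\cos(2\psi-\theta)\bigr]\approx\frac{\eps a}4\int f_0\approx0 .
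\]
For the third, \eqref{eq:identity} gives $u\dot u\sin\theta=-\dot u^2(1+\cos\theta)$, so
\[
-\int u\dot u\,\dot\kappa\sin\psi\approx-\frac{\eps a}2\int u\dot u\bigl[\sin\theta+\sin(2\psi-\theta)\bigr]\approx\frac{\eps a}2\int\dot u^2(1+\cos\theta)\approx\frac\pi2m\delta^2 .
\]
Thus $\dot u(T)^2-1\approx\frac\pi2m\delta^2$, and \eqref{eq:liouville} yields \eqref{eq:jac}.

\end{document}
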